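\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\lo}[1]{\underline{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}
\title{Sample Size and the Complexity of Exact Inference in\\Credal Sentential Decision Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
\emph{Credal sentential decision diagrams} are logic circuits annotated with sets of probability mass functions, typically learned with the imprecise Dirichlet model. Their conditional inference algorithm can be inexact when nodes are shared, and the existence of an efficient exact algorithm was left open. We show that the answer depends on the amount of data, and we locate the transition. Suppose that the data are complete independent cases drawn from a probabilistic diagram on the same circuit, and that the equivalent sample size is a fixed positive integer. Let $D$ be the number of parameters at or below the shared nodes, and $\nu$ the smallest expected count behind one of them. (i) If $\nu\geq D^{2+\varepsilon}$, a randomized polynomial-time algorithm answers any fixed conditional query \emph{exactly}, with probability tending to one as $D$ grows. This holds however large the rest of the circuit is and however scarce its data are. When some of these nodes lie below others, it requires that a vanishing fraction of their observations be dropped during learning. (ii) The exponent two is optimal. With $\nu\geq D^{2-\varepsilon}$, no polynomial-time algorithm succeeds with probability $2/3$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if every node is learned from the data and the only nodes shared given the evidence are terminals. (iii) Under the same complexity assumption, (i) becomes false if no observation is dropped and the other nodes may carry prespecified sets. The positive result extends to credal networks of any topology, where it reduces exact inference to polynomially many Bayesian network queries.
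\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Probabilistic circuits represent joint mass functions in a form that makes inference polynomial in the size of the model. Among them, \emph{probabilistic sentential decision diagrams} (PSDDs) \cite{kisa} incorporate logical constraints and have parameters that can be learned by counting. Some of the counts are small even in large data sets. For this reason Mattei, Antonucci, Mau\'a, Facchini and Villanueva Llerena \cite{mattei} introduced \emph{credal sentential decision diagrams} (CSDDs), in which each local mass function is replaced by the set given by the \emph{imprecise Dirichlet model} (IDM) \cite{walley}.

Their algorithm for conditional queries is exact on singly connected circuits. When nodes are shared, it returns an outer approximation, and their exact procedure is exponential in the number of shared nodes on which the algorithm makes conflicting choices. They asked whether exact inference can be efficient in this case. The question matters because sharing is a main source of the compactness of circuits.

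The results known for related models are negative. Inference in credal networks \cite{cozman} is $\mathrm{NP}^{\mathrm{PP}}$-complete \cite{decampos} and remains NP-hard on trees \cite{maua14}. It is also NP-hard in general credal sum-product networks \cite{maua18,montalvan}. Positive results restrict the structure or the query \cite{maua12,maua18,montalvan}, or settle for bounds \cite{antonucci,wijk}. The hardness proofs, however, choose the local sets adversarially, whereas the sets of a CSDD come from a random sample. Moreover, as Mattei et al.\ point out, a node with many contexts collects data from all of them. The nodes that make inference difficult thus tend to be those with many observations.

In this work we determine how many observations they need. We assume complete independent cases drawn from a PSDD on the given circuit, and an integer equivalent sample size $s$. The relevant quantity is
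\begin{equation}\label{eq:lambda}
\Lambda:=\sum_{n}\frac{s\,d_n}{\sqrt{\nu_n}}\,,
\end{equation}
where $n$ ranges over the shared nodes and those below them, $d_n$ is the number of parameters of $n$, and $\nu_n$ is its smallest expected count. We prove three results.
\begin{enumerate}
\item[(i)] A randomized polynomial-time algorithm computes the exact answer to a fixed query with probability $1-O(\Lambda)$, up to an adjustable error (Theorem~\ref{th:easy}). The bound involves neither the size nor the width of the circuit, and it needs no margin or non-degeneracy condition on the query. The remaining nodes may have no data at all. If the nodes in the sum lie below one another, a fraction of about $\eta$ or less of their observations is dropped, and $\Lambda$ becomes $\Lambda/\eta$.
\item[(ii)] The problem is NP-hard under randomized reductions, on typical samples, as soon as $\Lambda$ is allowed to be any fixed positive power of the number of shared parameters (Theorem~\ref{th:hard}). For $D$ such parameters, the transition is therefore at $D^{2\pm o(1)}$ observations per parameter. In particular, the question of \cite{mattei} on conditional queries has a negative answer in general, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
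\item[(iii)] Dropping observations is necessary in (i). Without it, and with prespecified sets at the other nodes, the problem stays hard for counts as large as any fixed power of $D$ (Theorem~\ref{th:nested}).
\end{enumerate}
The first result rests on a count of local optima. An extreme point of the IDM is a vector of counts plus a pseudo-count. At a local optimum, the position of the pseudo-count can be read off the objective function, so the sum essentially determines both summands. This bounds the expected number of local optima by $e^{O(\Lambda)}$. The argument applies equally to credal networks (Corollary~\ref{cor:cn}).

The closest earlier analysis of the IDM for large samples that we know of is Hutter's \cite{hutter}, which gives approximate and conservative intervals by expanding in the inverse sample size. Our viewpoint is that of smoothed analysis \cite{spielman,beier}, with the perturbation supplied by sampling. That more data can save computation is known in learning theory \cite{decatur}. The algorithm borrows random isolating weights from \cite{mvv} and scaled approximate local search from \cite{orlin}. The counting argument leads to a sum of maximized likelihoods of the kind studied by Shtarkov \cite{shtarkov}.

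Section~\ref{sec:example} explains on a small example where $\Lambda$ comes from. Section~\ref{sec:back} recalls the models, and Section~\ref{sec:learn} fixes how they are learned. The algorithm is derived in Section~\ref{sec:easy} and the hardness results are presented in Section~\ref{sec:hard}. Section~\ref{sec:conc} concludes. All proofs are collected in the appendix.

\section{An Illustrative Example}\label{sec:example}
Let $X$ be a fair coin and suppose that we observe $Y=1$. There are two sources for $Y$. One is fair, and the other gives $Y=1$ with unknown probability $\theta$. If $X=0$, a source is picked uniformly. If $X=1$, it is picked by a mechanism for which we have no data. The node carrying $\theta$ is shared by the two branches, and for given $\theta$ the upper posterior odds of $X=1$ are
\[
O(\theta)=\frac{\max\{\theta,1/2\}}{\theta/2+1/4}\,.
\]
After $c$ successes in $t$ observations of the second source, the IDM with $s=1$ gives $\theta\in[\frac{c}{t+1},\frac{c+1}{t+1}]$. The algorithm of \cite{mattei} uses the upper endpoint in the numerator and the lower endpoint in the denominator. It is inexact whenever the upper endpoint exceeds $1/2$, however large $t$ is.

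The function $O$ decreases up to $1/2$ and increases afterwards. Unless the interval straddles $1/2$, the slope tells us which endpoint is optimal. Now, the interval has length of order $1/t$, while sampling moves it by order $1/\sqrt t$. So it straddles $1/2$ with probability $O(1/\sqrt t)$, even if the true value is exactly $1/2$. Among $m$ nodes of this kind, about $m/\sqrt t$ present a real choice, which is Equation~\eqref{eq:lambda} up to a constant.

In a general circuit, the turning point of each node depends on the choices made at all the others, and there are exponentially many of those. We will show that the count is nevertheless correct.

\section{Background}\label{sec:back}
\subsection{Probabilistic Sentential Decision Diagrams}
A \emph{vtree} is a full binary tree whose leaves are Boolean variables. A \emph{sentential decision diagram} (SDD) \cite{darwiche} for a leaf $X$ is a \emph{terminal} $X$, $\neg X$, $\top$ or $\bot$. For an internal vtree node it is a \emph{decision node} $\{(p_i,s_i)\}_i$, which represents $\bigvee_i p_i\wedge s_i$. The \emph{primes} $p_i$ are SDDs for the left subtree and form a partition. The \emph{subs} $s_i$ are SDDs for the right subtree, and we write $\bot$ for any unsatisfiable sub.

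The \emph{options} of a decision node are its pairs $(p_i,s_i)$ with $s_i\neq\bot$. The options of a terminal $\top$ are the two values of its variable. Paths run from a decision node to the prime or the sub of one of its options, and nodes that no such path reaches from the root are ignored. A \emph{choice node} is a node $n$ with $d_n\geq2$ options.

A PSDD \cite{kisa} assigns to each choice node a strictly positive mass function $\theta_n$ over its options. A case is generated from the root downwards: each visited node draws an option, and a decision node then passes control to both the prime and the sub of that option. We denote the resulting mass function by $\PP_\theta$, also when $\theta$ has zeros. A complete case determines all the options drawn for it. It visits one node for each vtree node, so it never visits a node twice. Hence the probability of any event is affine in each $\theta_n$ separately.

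\subsection{Credal Sentential Decision Diagrams}
A CSDD \cite{mattei} assigns to each choice node a \emph{credal set} (CS) $\mathbb K_n$. Here this is a rational polytope of mass functions containing a strictly positive one. It is \emph{sharp} if it is a single point and \emph{vacuous} if it is the whole simplex. Suppose that $t_n$ cases are used at $n$, and that $c_{ni}$ of them take option $i$. The IDM with equivalent sample size $s$ is the CS with vertices
\begin{equation}\label{eq:idm}
\frac{c_n+s\,\bm 1_i}{t_n+s}\,,\qquad i=1,\dots,d_n\,,
\end{equation}
where $\bm 1_i$ is the $i$-th unit vector.

A \emph{query} consists of a state $x$ of a variable $X$ and an observation $\bm e$ of some other variables, consistent with the SDD. Its answer $\lo\PP(x|\bm e)$ is the infimum of $\PP_\theta(x|\bm e)$ over the strictly positive $\theta\in\prod_n\mathbb K_n$. By continuity,
\begin{equation}\label{eq:gbr}
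\lo\PP(x|\bm e)=\max\Big\{\mu:\ \PP_\theta(x,\bm e)-\mu\,\PP_\theta(\bm e)\geq0\text{ for all }\theta\in\textstyle\prod_n\mathbb K_n\Big\}\,.
\end{equation}
The constraint is affine in each $\theta_n$. So $\lo\PP(x|\bm e)$ is also the minimum of $\PP_\theta(x|\bm e)$ over the choices of one vertex of each CS for which $\PP_\theta(\bm e)>0$.

\section{Learning the Shared Nodes}\label{sec:learn}
Throughout the paper, the data are $N$ independent complete cases drawn from an unknown PSDD on the given SDD, $s$ is a positive integer, and the query is fixed before the data are drawn. We write $\Pr$ and $\EE$ for probability and expectation over the data and any auxiliary randomness.

\begin{definition}
An option of a decision node is \emph{live} if its prime and its sub are both consistent with $\bm e$. A choice node is \emph{shared given $\bm e$} if two different paths of live options lead to it from the root. A \emph{cover} is a set $S$ of choice nodes that contains those shared given $\bm e$, and contains every choice node lying below one of its members. A member of $S$ is \emph{nested} if it lies below another member.
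\end{definition}

The choice nodes reached by more than one path form a cover for all queries at once. Given a non-empty cover $S$, we put $m:=|S|$ and $D:=\sum_{n\in S}d_n$. For $n\in S$, let $\nu_n$ be the smallest, over the options of $n$, of the expected number of cases taking that option. Let $\nu:=\min_{n\in S}\nu_n$, and define $\Lambda$ by Equation~\eqref{eq:lambda} with the sum over $S$. Thus $\Lambda\leq sD/\sqrt\nu$.

The learning rule of \cite{mattei} uses at each node all the cases that visit it. At a nested node, the number of these cases reveals information about the counts higher up in $S$. We will see in Section~\ref{sec:hard} that this alone can make inference hard. The information is removed by rounding.

\begin{definition}[Trimming]
Let $\eta\in(0,1]$ and draw $\omega$ uniformly from $[0,1)$. For $v>0$, let $\varphi(v)$ be the largest number $e^{\eta(h+\omega)}$, with $h$ an integer, that does not exceed $v$, and let $\varphi(0):=0$. Under \emph{$\eta$-trimming}, a nested node visited by $v$ cases is learned from the first $\lfloor\varphi(v)\rfloor$ of them. Every other learned node uses all its cases.
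\end{definition}

A nested node loses at most $\eta v+1$ of its $v$ observations. If no node is nested, trimming does nothing.

\section{Exact Conditional Queries with Enough Data}\label{sec:easy}
Our main positive result is the following.

\begin{theorem}\label{th:easy}
Consider any SDD, any query and any cover $S$, with data as in Section~\ref{sec:learn}. Let the nodes of $S$ be learned by the IDM with $\eta$-trimming. Let each other choice node either be learned by the IDM or carry a CS fixed in advance. For every $\delta\in(0,1)$, Algorithm~\ref{alg} runs in time polynomial in $1/\delta$ and in the encoding length of the CSDD, and it returns $\lo\PP(x|\bm e)$ with probability at least
\[
1-C\,(\Lambda/\eta+\delta)\,,
\]
where $C$ is an absolute constant. If no node is nested, the bound is $1-C(\Lambda+\delta)$ and all the data are used.
\end{theorem}

If $\nu\geq D^{2+\varepsilon}$, the choice $\eta=\delta=D^{-\varepsilon/4}$ gives a failure probability of $O(sD^{-\varepsilon/4})$. Note that the answer itself may be very imprecise, since nothing is assumed about the counts outside $S$.

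To describe the algorithm, let $u=(u_n)_{n\in S}$ be a family of strictly positive integer vectors, where $u_n$ has sum $t_n+s$. Let $F(u)$ be the answer to the query when each $n\in S$ is given the sharp value $u_n/(t_n+s)$ and the other nodes keep their CSs. We need only two facts about $F$. The first is essentially the algorithm of \cite{mattei} for singly connected circuits.

\begin{lemma}\label{lem:F}
\textup{(a)} The number $F(u)$ is a rational of polynomial length and can be computed exactly in polynomial time.

\textup{(b)} For every $u$ and $n\in S$ there are non-negative vectors $a$ and $b\neq0$ such that $F(u')\leq (a\cdot u'_n)/(b\cdot u'_n)$ for every $u'$ that agrees with $u$ outside $n$, with equality at $u'=u$.
\end{lemma}

A \emph{configuration} $y=(y_n)_{n\in S}$ selects at each node of $S$ the option that receives the pseudo-count. When all counts in $S$ are positive, we put $f(y):=F((c_n+s\bm 1_{y_n})_{n\in S})$, so that $\lo\PP(x|\bm e)=\min_yf(y)$.

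Given an integer $Q$, draw independent weights $r_{ni}$ uniformly from $\{0,\frac1Q,\dots,\frac{Q-1}{Q}\}$. For a scale $\rho>0$, let
\[
f_\rho(y):=f(y)+\rho\sum_{n\in S}r_{n,y_n}\,.
\]
A \emph{move} changes $y$ at one node and lowers $f_\rho$ by more than $\rho/Q$. A configuration is \emph{$\rho$-stable} if it admits no move. The next lemma shows that there are few of them, on average over the counts and the weights.

\begin{lemma}\label{lem:count}
Let the totals $t_n$ and the function $F$ be fixed. Let the vectors $c_n$ be independent and multinomial, with $\EE c_{ni}\geq\nu_n\geq s^2d_n^2$ for all $n$ and $i$. Let $G$ be the event that $c_{ni}\geq\nu_n/2$ for all $n$ and $i$. Then $\Pr(G)\geq1-2\Lambda$. Moreover, for every $\rho>0$, the number $Z_\rho$ of $\rho$-stable configurations satisfies
\[
\EE[Z_\rho\, I_G]\leq\exp\left(3\Lambda+2D^2/Q\right).
\]
\end{lemma}

A minimizer of $f_\rho$ is always stable. If $\Lambda$ and $D^2/Q$ are small, it is therefore likely to be the only stable configuration. Let $L$ be a polynomially bounded positive integer such that distinct values of $f$ differ by more than $m2^{-L}$. Such an integer is provided by the proof of Lemma~\ref{lem:F}(a). At scale $2^{-L}$, a minimizer of $f_\rho$ also minimizes $f$.

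It remains to reach a stable configuration at that scale, where a move may gain exponentially little. Algorithm~\ref{alg} refines the scale gradually, and goes back to a coarser one whenever a descent takes too long. It never repeats a pair of a configuration and a scale. Thus Lemma~\ref{lem:count} bounds the number of phases it needs, as well as its error probability.

\begin{algorithm}[htp]
\caption{Lower conditional probability}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} CSDD, query, cover $S$, tolerance $\delta$
\STATE report failure if some count in $S$ is zero
\STATE $Q\leftarrow\lceil D^2/\delta\rceil$; draw the weights $r_{ni}$; $y\leftarrow$ any configuration; $\rho\leftarrow1$
\FOR{at most $\lceil(L+1)/\delta\rceil$ phases}
\STATE apply moves to $y$ until it is $\rho$-stable or $4mQ$ moves have been made
\IF{$y$ is not $\rho$-stable}
\STATE $\rho\leftarrow2\rho$
\ELSIF{$\rho>2^{-L}$}
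\STATE $\rho\leftarrow\rho/2$
\ELSE
\STATE leave the loop
\ENDIF
\ENDFOR
\STATE \textbf{output:} $f(y)$
\end{algorithmic}
\end{algorithm}

The same argument applies to a credal network. There, each pair of a variable and a configuration of its parents plays the role of a choice node, which is visited by the cases showing that configuration. We take $S$ to be the set of all such pairs, and regard those of non-root variables as nested.

\begin{corollary}\label{cor:cn}
Let a credal network be learned by the IDM, with integer $s$ and $\eta$-trimming, from independent complete cases of a strictly positive Bayesian network on the same graph. Any fixed lower conditional probability of its strong extension can be computed, with probability at least $1-C(\Lambda/\eta+\delta)$, in time polynomial in $1/\delta$ and the encoding length, given an oracle for inference in Bayesian networks on that graph.
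\end{corollary}

\section{Hardness with Less Data}\label{sec:hard}
We now show that the exponent two is optimal. Consider a class of instances, each made of a PSDD, a sample size and a query. We call the class \emph{hard} if the existence of an algorithm with the following properties implies $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm is randomized and runs in polynomial time. It receives the data and the learned CSDD, and it may also receive the true PSDD. For every instance in the class, it returns $\lo\PP(x|\bm e)$ with probability at least $2/3$ over the data and its own coins.

\begin{theorem}\label{th:hard}
For every $\varepsilon>0$, the instances with $\nu\geq D^{2-\varepsilon}$ form a hard class. This holds even if every node is learned from all its data by the IDM with $s=1$, only two variables are observed, and the cover consists of terminals whose true parameter is $1/2$.
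\end{theorem}

A cover made of terminals has no nested nodes. For such covers, Theorems~\ref{th:easy} and~\ref{th:hard} thus give matching exponents for the very learning rule of \cite{mattei}. For general covers they give matching exponents for the trimmed rule.

The reduction is from maximum cut. It has no control over the sample, so it represents each vertex of the graph by many terminals. A few of these happen to receive exactly as many successes as failures. The circuit is designed so that all the other terminals contribute a constant, while the tied ones are free to choose the side of the vertex.

Our last result explains why nested nodes are trimmed.

\begin{theorem}\label{th:nested}
Suppose that the nodes of the cover, which may be nested, are learned from all their data by the IDM with $s=1$. Suppose that the other nodes carry fixed sharp or vacuous CSs. Then, for every constant $K$, the instances with $\nu\geq D^K$ form a hard class.
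\end{theorem}

Here the denominator of the estimate at a nested node is determined by a count of its parent. The unshared part of the circuit can recognize that denominator and subtract the sampling noise of the parent.

\section{Conclusions}\label{sec:conc}
For CSDDs learned from a PSDD on the same circuit, with an integer equivalent sample size and with nested nodes trimmed, the complexity of exact conditional inference is governed by the data at the shared nodes. It is polynomial with high probability when the counts exceed the square of the number of shared parameters by a polynomial factor, and hard when they may fall short of it by such a factor. Scarcity of data elsewhere in the circuit does not affect the positive result.

These results concern exact answers. Above the threshold the shared CSs are narrow, so approximate answers are easier to obtain. Also, the output of Algorithm~\ref{alg} is never below the true lower probability, but comes with no certificate of optimality. We do not know whether one can be provided at the same threshold. Finally, Lemma~\ref{lem:count} does not require $\Lambda$ to be small. It would be interesting to know whether the global optimum can then be found in time $e^{O(\Lambda)}$ times a polynomial.

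\appendix
\section*{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
(a) Fix $\mu$. Give $X$ the weight function $I_x-\mu$, each observed variable the indicator of its observed state, and each other variable the weight one. Define the value of a node as the expectation, under its own mass function, of the product of the weights of its variables. The root has value $\PP_\theta(x,\bm e)-\mu\PP_\theta(\bm e)$. The value of a decision node is the $\theta_n$-average of the products of the values of primes and subs. Options that are not live contribute zero.

If two live paths reach a node, the same is true of all its live descendants. The choice nodes among these belong to $S$ and are sharp, so the value of the node is a number that one bottom-up pass computes. The nodes reached by exactly one live path form a tree, in which disjoint subtrees depend on disjoint parameters. We compute the minimum and the maximum value of each of them from the bottom up. The extremes of a product are among the four products of the extremes of its factors, and each choice node requires two linear programs. This decides the condition in Equation~\eqref{eq:gbr} for any rational $\mu$.

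Each vertex of each CS has a common denominator of polynomial length. At any choice of vertices, $\PP_\theta(x,\bm e)$ and $\PP_\theta(\bm e)$ are integer multiples of the reciprocal of the product of those denominators. Hence the denominator of $F(u)$ has a computable bound of polynomial length, uniform in $u$. Bisection on $\mu$, followed by rounding with continued fractions, gives $F(u)$ exactly.

(b) Fix parameters outside $S$ that attain $F(u)$ with $\PP_\theta(\bm e)>0$. Let $a_i$ and $b_i$ be the values of $\PP_\theta(x,\bm e)$ and $\PP_\theta(\bm e)$ when $\theta_n$ is replaced by $\bm 1_i$. Then $b\neq0$. For strictly positive $u'_n$, the same parameters give the conditional probability $(a\cdot u'_n)/(b\cdot u'_n)$, which is at least $F(u')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Put $\Lambda_n:=sd_n/\sqrt{\nu_n}\leq1$, and note that $\nu_n\geq4s^2$. By Chebyshev's inequality, $G$ fails with probability at most $\sum_n4d_n/\nu_n\leq2\Lambda$.

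\emph{Change of variables.} Let $\pi_n$ be the law of $c_n$. We sum over $u_n=c_n+s\bm 1_{y_n}$ instead of $c_n$. On $G$, the family $u$ belongs to the set $U$ of families with $u_{ni}\geq\nu_n/2>s$ for all $n$ and $i$.

For $u\in U$ and a node $n$, let $u^{ij}$ be obtained from $u$ by transferring $s$ units from option $i$ to option $j$ of $n$. Call $i$ \emph{acceptable} at $(u,n)$ if
\[
F(u^{ij})+\rho r_{nj}\geq F(u)+\rho r_{ni}-\rho/Q\qquad\text{for all }j\neq i\,.
\]
A configuration $y$ is stable for the counts $(u_n-s\bm 1_{y_n})_n$ exactly when each $y_n$ is acceptable at $(u,n)$. For fixed $u$, the events for different nodes involve different weights, and so they are independent. Let $J_n(u)$ be the number of acceptable options, and let $\bar\pi_n(u_n):=\max_i\pi_n(u_n-s\bm 1_i)$. Then
\begin{align}
\EE[Z_\rho I_G]&\leq\sum_{u\in U}\prod_{n\in S}\sum_i\pi_n(u_n-s\bm 1_i)\Pr(i\text{ is acceptable at }(u,n))\nonumber\\
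&\leq\sum_{u\in U}\prod_{n\in S}\bar\pi_n(u_n)\,\EE J_n(u)\,.\label{eq:sum}
\end{align}

\emph{Two options are rarely both acceptable.} Fix $u\in U$, $n$ and $i\neq j$. Take $a$ and $b$ from Lemma~\ref{lem:F}(b), scaled so that $b\cdot u_n=1$. Put $\kappa:=s(b_j-b_i)$. Since $0\leq b_i\leq1/u_{ni}$, and likewise for $j$, we have $|\kappa|\leq2s/\nu_n<1$. With $\gamma:=s(a_j-a_i)-\kappa F(u)$, the lemma gives
\[
F(u^{ij})-F(u)\leq\frac{\gamma}{1+\kappa}\,,\qquad F(u^{ji})-F(u)\leq\frac{-\gamma}{1-\kappa}\,.
\]
So, if both $i$ and $j$ are acceptable, the difference $z:=r_{nj}-r_{ni}$ satisfies
\[
(1-\kappa)(z-1/Q)\leq-\gamma/\rho\leq(1+\kappa)(z+1/Q)\,.
\]
Let $z,z'\in(-1,1)$ be two solutions. The left inequality for $z'$ and the right one for $z$ give
\[
z'-z\leq\kappa(z+z')+2/Q\leq2|\kappa|+2/Q\,.
\]
Given $r_{ni}$, at most $2|\kappa|Q+3$ values of $r_{nj}$ are therefore possible. Both options are thus acceptable with probability at most $4s/\nu_n+3/Q$. As $J_n(u)$ is at most one plus the number of pairs of acceptable options,
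\begin{equation}\label{eq:J}
\EE J_n(u)\leq1+\frac{d_n^2}{2}\Big(\frac{4s}{\nu_n}+\frac3Q\Big)\leq1+2\Lambda_n+\frac{2d_n^2}{Q}\,.
\end{equation}

\emph{The sum of $\bar\pi_n$ is close to one.} Let $c_n$ have $t$ trials and probabilities $p$, and let $w$ be multinomial with $t+1$ trials and the same probabilities. The law of $c_n+\bm 1_i$ has density $w_i/((t+1)p_i)$ with respect to the law of $w$. This density has mean one and variance at most $1/\nu_n$, so the two laws are within total variation distance $1/(2\sqrt{\nu_n})$. Hence the laws of $c_n+\bm 1_i$ and $c_n+\bm 1_1$ are within $1/\sqrt{\nu_n}$. Moving one unit at a time, those of $c_n+s\bm 1_i$ and $c_n+s\bm 1_1$ are within $s/\sqrt{\nu_n}$. Consequently
\begin{equation}\label{eq:sht}
\sum_{u_n}\bar\pi_n(u_n)\leq1+\sum_{i\geq2}\sum_{u_n}\big(\pi_n(u_n-s\bm 1_i)-\pi_n(u_n-s\bm 1_1)\big)^+\leq1+\Lambda_n\,.
\end{equation}

The bound \eqref{eq:J} does not depend on $u$. After inserting it in \eqref{eq:sum}, the sum factorizes over the nodes, and \eqref{eq:sht} completes the proof.
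\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:easy}]
Finding a move, or establishing that none exists, takes at most $D$ evaluations of $F$. The time bound therefore follows from Lemma~\ref{lem:F}(a). For the probability bound we may assume $\Lambda\leq1/2$.

\emph{Fixed totals.} Suppose first that the hypotheses of Lemma~\ref{lem:count} hold, with a value $\Lambda'\leq1$ in place of $\Lambda$. On $G$, consider the algorithm without its limit on the number of phases. Call a phase successful if it ends in a stable configuration. Recall that $0\leq f_\rho-f<m\rho$.

At $\rho=1$ every phase is successful, because $4mQ$ moves would lower $f_1$ by more than $4m$, while $0\leq f_1<1+m$. So $\rho$ never exceeds one, and there are at most as many unsuccessful phases as successful ones.

Let $\Psi(y,\rho):=f(y)+3m\rho$. A successful phase raises $f$ by less than $m\rho$, and halving $\rho$ lowers the second term by $3m\rho/2$. An unsuccessful phase lowers $f$ by more than $4m\rho-m\rho$, and doubling $\rho$ raises the second term by $3m\rho$. So $\Psi$ strictly decreases from the start of one phase to the start of the next. It follows that no two successful phases end with the same configuration at the same scale. The number of phases is thus at most $2\sum_{h=0}^LZ_{2^{-h}}$. By Lemma~\ref{lem:count} and Markov's inequality, the probability that $G$ holds and this number exceeds $(L+1)/\delta$ is $O(\delta)$.

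Otherwise, on $G$, the algorithm stops at a $\rho$-stable configuration with $\rho=2^{-L}$. If $Z_\rho=1$, that configuration minimizes $f_\rho$, and by the choice of $L$ it minimizes $f$. Since $Z_\rho\geq1$ on $G$,
\[
\Pr(G,\,Z_\rho\geq2)\leq\EE[Z_\rho I_G]-\Pr(G)\leq e^{3\Lambda'+2\delta}-1+2\Lambda'\,.
\]
Altogether, the failure probability is $O(\Lambda'+\delta)$.

\emph{Random totals.} Generate the data as follows. Give each choice node its own infinite list of independent options, drawn from its true mass function, and let the $h$-th case that visits the node use the $h$-th entry. The number $V_n$ of visits to $n\in S$ is binomial, with mean $v_n\geq2\nu_n\geq32$.

Let $\mathcal H$ consist of $\omega$ and the lists of the nodes outside $S$. No choice node outside $S$ lies below a node of $S$. So $\mathcal H$ determines all the CSs outside $S$, and also $V_n$ for each non-nested $n\in S$. Put $t_n^0:=V_n$ for those nodes, and $t_n^0:=\lfloor\varphi(v_n)\rfloor$ for the nested ones. Given $\mathcal H$, the counts among the first $t_n^0$ entries of the lists in $S$ are independent multinomial vectors with fixed totals, and the corresponding function $F$ is fixed.

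These are the counts used for learning, unless $\varphi(V_n)\neq\varphi(v_n)$ for some nested $n$. Given $V_n\geq v_n/2$, this has probability at most
\[
\frac{|\log(V_n/v_n)|}{\eta}\leq\frac{2|V_n-v_n|}{\eta v_n}
\]
over $\omega$. Its overall probability is thus at most $4/v_n+2/(\eta\sqrt{v_n})$. The sum over the nested nodes is $O(\Lambda/\eta)$.

For nested nodes, $t_n^0\geq v_n/e-1\geq v_n/4$. For the other nodes of $S$, the same bound $t_n^0\geq v_n/4$ holds except with total probability $O(\Lambda)$, by Chebyshev's inequality. When it holds everywhere, the first part applies conditionally on $\mathcal H$, with $\nu_n/4$ in place of $\nu_n$ and $\Lambda'=2\Lambda$. Adding the failure probabilities proves the theorem. The term involving $\eta$ is absent when no node is nested.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cn}]
Each value of $F$ is a single query in a Bayesian network, and has polynomial length. Probabilities are affine in each local mass function, so Lemma~\ref{lem:F}(b) and the reduction to vertices hold. The data can again be generated from independent lists, the numbers of visits are binomial, and each root is visited $N$ times. The proof of Theorem~\ref{th:easy} now applies unchanged.
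\end{proof}

The two remaining proofs reduce from computing the size of a maximum cut in a cubic graph, which is NP-hard \cite{yannakakis}. The graph has $g$ vertices and an edge set $\mathcal E$ of size $3g/2$. Asymptotic notation refers to $g\to\infty$. The query is $X=0$, and its answer is $1/(1+O^*)$, where $O^*$ is the largest value of the posterior odds of $X=1$.

Both proofs use layered diagrams with a constant number of layers, which become SDDs in the following way. Each layer has its own block of logarithmically many variables, and the blocks are the left children along the right spine of the vtree. The primes of a node are all the complete conjunctions of literals of its block. One of them is used for each outgoing arc, and the others get the sub $\bot$. Such primes contain no choice nodes. An arc that skips layers is padded with nodes having a single option. The first block includes $X$ and a variable $T$.

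\begin{proof}[Proof of Theorem~\ref{th:hard}]
We may assume that $\varepsilon<1$ is rational. Let $k$ be a sufficiently large power of $g$, depending on $\varepsilon$, and put
\[
m:=gk,\quad \nu:=\lceil(2m)^{2-\varepsilon}\rceil,\quad t:=2\nu,\quad N:=(mt)^7,\quad\zeta:=t^{-1/3}.
\]

\emph{The diagram.} The last variable is $Y$, and the evidence is $T=0$, $Y=1$. Each vertex $v$ of the graph has a group $\Gamma_v$ of $k$ \emph{test terminals} for $Y$, each with true parameter $1/2$. We write $\theta_j$ for the probability of $Y=1$ at test terminal $j$.

A \emph{gate} over two nodes has three options. Two of them are \emph{rare}: they have true probability $N^{-2}$ each and lead to the two nodes. The third leads to the literal $\neg Y$. An \emph{average} has equally likely options. Let $\tau^+:=(-\frac34,-\frac34,\frac32)$ and $\tau^-:=-\tau^+$.

For each edge $vw$ and each sign $\pm$, build an average $A^\pm_{vw}$ of $6k$ \emph{lower gates}. It has one gate for each $j\in\Gamma_v$ and each entry $\tau$ of $\tau^\pm$, and one for each $j\in\Gamma_w$ and each entry $\tau$ of $\tau^\mp$. That gate is over test terminal $j$ and a private \emph{constant terminal} with true parameter $\frac12+\frac{\tau}{2t}$. Each edge also has an \emph{upper gate} over $A^+_{vw}$ and $A^-_{vw}$. The root has the following options.
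\begin{itemize}
\item One option has $X=1$, $T=0$ and probability $\frac12-\frac{2mt}{N}$. It leads to the average of the upper gates.
\item One option has $X=0$, $T=0$ and probability $\frac{2mt}{N}$. It leads to a node $B$, which selects each test terminal with probability $\frac1{2m}$ and a private fair terminal with probability $\frac12$.
\item The other options have $T=1$ and share probability $\frac12$ equally. One of them leads to each $A^\pm_{vw}$ and one to each constant terminal.
\end{itemize}
The options with $T=1$ only supply data, and they are not live. So the test terminals form a cover, with $D=2m$ and all expected counts at least $\nu$. The diagram and $N$ have polynomial size, so the reduction can draw the sample itself.

\emph{A typical sample.} With probability $1-o(1)$, the following three facts hold.

First, no rare option is observed, as a case visits at most two gates.

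Second, the counts at $B$ and at the terminals below it are within a factor $1\pm\zeta$ of their means. The counts at the averages and at the constant terminals are within a factor $1\pm\zeta/(mt)$ of their means, which are $\Omega(N/m^2)$. Here the means are computed without the rare options. Both claims follow from Chernoff bounds.

Third, call a test terminal \emph{tied} if its two counts are equal, and let $\lambda_v$ be the number of tied terminals in $\Gamma_v$. Then there is $\lambda\geq g^4$ such that
\begin{equation}\label{eq:tied}
\lambda_v=(1+o(1/g))\,\lambda\qquad\text{for all }v\,.
\end{equation}
To see this, note that the number of cases reaching a test terminal through $B$ is binomial with mean $mt$. Its law is within total variation distance $(mt)^2/N$ of a Poisson law. We may therefore treat the $2m$ counts as independent Poisson variables with mean $\nu$. Such a variable has at least half its mass on $O(\sqrt\nu)$ values. By the Cauchy--Schwarz inequality, two independent copies agree with probability $\Omega(1/\sqrt\nu)$. Each $\lambda_v$ is thus binomial with the same mean $\lambda=\Omega(m^{\varepsilon/2}/g)$, which is at least $g^4$ by the choice of $k$. Chebyshev's inequality with relative deviation $g^{-5/4}$, and a union bound, give \eqref{eq:tied}.

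\emph{The objective.} Fix such a sample. Let $O(\theta)$ be the largest odds of $X=1$ when the test terminals have the values $\theta=(\theta_j)_j$, each in its IDM interval. It suffices to consider endpoints of these intervals. Apart from the test terminals, the two live branches have no choice node in common. So $O(\theta)$ is a constant times $\overline A(\theta)/\lo B(\theta)$, where $\overline A$ is the upper probability of $Y=1$ in the first branch and $\lo B$ is its lower probability at $B$.

At a gate visited $V$ times, the IDM can put mass $1/(V+1)$ on the rare options. The upper probability of $Y=1$ at the gate is therefore the larger of those of its two nodes, divided by $V+1$. Gates in the same layer have equal mean numbers of visits. Hence $\overline A(\theta)$ is a constant times $(1+O(\zeta/(mt)))A(\theta)$, where $A(\theta)$ is obtained by evaluating gates as maxima, averages exactly, and constant terminals at their true values.

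Put $z_j:=t(2\theta_j-1)$ and $h^\pm(z):=\max\{|z|,1\pm z/3\}$. Checking the three linear pieces shows that
\[
\frac13\sum_{\tau\in\tau^\pm}\max\{z,\tau\}=\frac{h^\pm(z)+z}{2}\,,
\]
where the sum runs over the three entries. Let $H_v^\pm:=\sum_{j\in\Gamma_v}h^\pm(z_j)$ and
\[
H:=\sum_{vw\in\mathcal E}\max\{H_v^++H_w^-,\ H_v^-+H_w^+\}\,.
\]
Since the graph is cubic, we obtain
\[
A(\theta)=\frac12+\frac{H}{12mt}+\frac{1}{4mt}\sum_jz_j\,.
\]

Suppose that terminal $j$ has $t_j$ observations, with $\sigma_j$ more successes than failures. Its endpoints are $z_j=\beta_j(\sigma_j\pm1)$, where $\beta_j:=t/(t_j+1)=1+O(\zeta)$. Let $\Delta$ denote the effect of switching one terminal $j$ to its other endpoint. Then $\Delta z_j$ and $\Delta H$ are $O(1)$. The function $\lo B$ is a minimum of affine functions whose slopes in $\theta_j$ are all $(1+O(\zeta))/(2m)$. So $\Delta\lo B=(1+O(\zeta))\Delta z_j/(4mt)$. Both $A$ and $\lo B$ equal $\frac12+O(\zeta)$. The terms in $\Delta z_j$ therefore cancel to leading order, and
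\begin{equation}\label{eq:flip}
6mt\;\Delta\log O(\theta)=\Delta H+O(\zeta)\,.
\end{equation}

\emph{Terminals that are not tied.} Let $\sigma_j\neq0$. At the endpoint farther from zero we have $|z_j|\geq2\beta_j>3/2$, so $h^+(z_j)=h^-(z_j)=|z_j|$. Switching to that endpoint raises both $h^+$ and $h^-$ by at least $1/2$, and hence raises $H$ by at least $3/2$. By \eqref{eq:flip}, every optimal choice of endpoints uses it. We fix these terminals accordingly. They then add a constant to $H$.

\emph{Tied terminals.} These have $z_j=\pm1+O(\zeta)$, and $h^\pm(\pm1)=4/3$ while $h^\pm(\mp1)=1$. If $p_v$ tied terminals of $\Gamma_v$ take their upper endpoint, then
\[
H=\text{const}+\frac13\sum_{vw\in\mathcal E}\max\{p_v+\lambda_w-p_w,\ \lambda_v-p_v+p_w\}+O(\zeta g\lambda)\,.
\]
The sum is convex in $(p_v)_v$, so it is maximized with each $p_v$ in $\{0,\lambda_v\}$. Such a choice is a cut of the graph. An edge contributes $\lambda_v+\lambda_w$ if it is cut and $\max\{\lambda_v,\lambda_w\}$ otherwise.

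Let $\theta^0$ be the choice with $p_v=\lambda_v$ for all $v$. Every other choice for the tied terminals is reached from it by $O(g\lambda)$ switches. Summing \eqref{eq:flip} along them gives
\[
18mt\,\log\frac{O^*}{O(\theta^0)}=\max_{\text{cuts}}\ \sum_{vw\text{ cut}}\min\{\lambda_v,\lambda_w\}+O(\zeta g\lambda)\,.
\]
Divide by any one of the $\lambda_v$. By \eqref{eq:tied}, and since $\zeta g\to0$, the result is the size of a maximum cut plus $o(1)$. The numbers $\lambda_v$ are read from the sample, and $O(\theta^0)$ is computed by Lemma~\ref{lem:F}(a). An algorithm for the query would thus give the size of a maximum cut with probability $2/3-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nested}]
Let $N\geq g^3$ be a sufficiently large power of $g$, depending on $K$. Below the layers, the vtree has a pair of variables $(W_v,Y_v)$ for each vertex $v$. The evidence sets $T=0$ and makes all these variables true. Let $n'_v$ be a terminal $\top$ for $Y_v$, and let
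\[
n_v:=\{(W_v,Y_v),\ (\neg W_v,n'_v)\}\,.
\]
Both nodes are fair in the true PSDD, and together these $2g$ nodes form the cover. Write $\theta_v$ for the probability of $W_v$ at $n_v$, and $\theta'_v$ for that of $Y_v$ at $n'_v$.

The root is sharp. Its option with $T=1$ has probability $1-N^{-2}$ and leads to the conjunction of all the $n_v$. Its two other options have $T=0$, are equally likely, and set $X=1$ and $X=0$. Thus $D=4g$ and $\nu\geq N/5\geq D^K$.

By conjoining with literals, we obtain sub-diagrams in which the evidence has probability $\theta_v$, $\theta'_v$, $1$ or $0$. Above them, sharp nodes compute convex combinations, and vacuous nodes in the branch $X=1$ compute maxima.

Let $\Omega$ be the set of integer pairs $q=(c,c')$ with $|c-N/2|\leq N^{0.6}$ and $|c'-N/4|\leq N^{0.6}$. For $q\in\Omega$ put
\[
z_q:=\frac{c'+1}{N-c+1}\,,\qquad\mu_q:=\frac{c+1/2}{N+1}\,,\qquad\ell_q(z):=\frac{1+z^2-(z-z_q)^2}{4}\,.
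\]
Each $\ell_q$ is affine and increasing. With $\beta:=N^{-5}$, define
\[
H_v^-:=\max_{q\in\Omega}\ell_q(\theta'_v)\,,\qquad H_v^+:=\max_{q\in\Omega}\big[\ell_q(\theta'_v)+\beta(\theta_v-\mu_q)\big]\,.
\]
Each expression under a maximum is a convex combination of $\theta'_v$, $\theta_v$, $1$ and $0$. So we can build the branches $X=1$ and $X=0$, of polynomial size and sharing no choice nodes other than $n_v$ and $n'_v$, to compute
\begin{align*}
A&:=\frac{1}{2|\mathcal E|}\sum_{vw\in\mathcal E}\max\{H_v^++H_w^-,\ H_v^-+H_w^+\}\,,\\
B&:=\frac5{16}+\frac{\beta}{2g}\sum_v\theta_v\,.
\end{align*}
Then $O^*$ is the maximum of $A/B$ over the IDM intervals.

With probability $1-o(1)$, all cases have $T=1$, and each pair $q_v=(c_v,c'_v)$ of success counts at $n_v$ and $n'_v$ lies in $\Omega$. The terminal $n'_v$ then has $N-c_v$ observations, so its upper endpoint is $z_{q_v}$. This endpoint is optimal, because $A$ is non-decreasing in $\theta'_v$ and $B$ does not depend on it.

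With probability $1-o(1)$, moreover, no other pair in $\Omega$ gives the fraction $z_{q_v}$, for any $v$. Indeed, such a pair has $c\neq c_v$, and the reduced denominator of the fraction divides $c-c_v$. So $c'_v+1$ and $N-c_v+1$ have a common divisor $d\geq N^{0.4}/5$. The number $N-c_v+1$ has $N^{o(1)}$ divisors. Given $c_v$, the binomial law of $c'_v$ is unimodal with atoms of size $O(N^{-1/2})$, so $d$ divides $c'_v+1$ with probability at most $1/d+O(N^{-1/2})$. A union bound gives a total probability of $gN^{-0.4+o(1)}=o(1)$.

Distinct fractions $z_q$ differ by at least $(N+1)^{-2}$, and $(N+1)^{-4}/4>\beta$. Both maxima over $\Omega$ are therefore attained at $q_v$. It follows that $H_v^-=(1+z_{q_v}^2)/4$ and $H_v^+=H_v^-+\beta\xi_v$, where $\xi_v:=\theta_v-\mu_{q_v}$ equals $\pm\frac{1}{2(N+1)}$ at the endpoints of its interval.

The signs of the $\xi_v$ define a cut. Let $\chi$ be its size and $\bar\xi$ the mean of the $\xi_v$. Since the graph is regular,
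\[
A=A_0+\frac\beta2\Big(\bar\xi+\frac{\chi}{2(N+1)|\mathcal E|}\Big)\,,\qquad B=B_0+\frac\beta2\,\bar\xi\,.
\]
Here $A_0$ and $B_0$ are computable from the sample, and both equal $\frac5{16}+O(N^{-0.4})$. Hence
\[
\frac{4(N+1)|\mathcal E|B_0}{\beta}\Big(\frac AB-\frac{A_0}{B_0}\Big)=\chi+O(gN^{-0.4})\,.
\]
So $O^*$ determines the size of a maximum cut, and we conclude as in the previous proof.
\end{proof}

\end{document}
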